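# Attack Graph Reductions That Hold Across Security Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the attack graph of a cyber-physical system can be simplified without changing the defender's optimal expected loss. The existing algorithm for assets with heterogeneous return-on-investment merges series, parallel, and input nodes, and assumes a sufficient budget. We give an algorithm for arbitrary acyclic attack graphs. If every entry node has positive stand-alone loss, it preserves the optimal loss within a factor $e^\epsilon$ at every budget, and exactly above a threshold. Its output has $O(J+J^{3/4}(\Delta/\epsilon)^{1/4})$ nodes. Here $\Delta$ is the logarithm of the ratio of the undefended loss to the smallest expected entry loss, and $J$ is logarithmic in the number of entry nodes and the spread of the sensitivities. For each fixed $J\ge3$, $\Delta\ge2$, and small $\epsilon$, this is optimal in the worst case up to a constant factor. We also obtain the optimal number of edges in this regime, and show that no reduction that is exact at all budgets can shrink every graph by more than a constant factor.

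## I. Introduction

An intruder seldom reaches the critical components of a Cyber-Physical System (CPS) in one step. It compromises a sequence of assets, and may cause damage at each. Attack graphs record these dependencies, and Stackelberg games on them tell an operator how to divide a security budget [1]–[3]. An operator who compares budgets or designs must solve such a game many times, and would like to work with a smaller graph that has the same optimal loss.

Oruganti, Naghizadeh, and Ahmed [1, Proposition 1] gave such a reduction for assets with heterogeneous return-on-investment. It acts on series paths, parallel paths, and input nodes of equal loss, so a general graph need not become smaller. It also assumes a sufficient budget, and the authors leave smaller budgets to future work. In this paper we remove both restrictions, at the price of an error that we show to be unavoidable.

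### A. Contributions and paper overview

*1) Reducing arbitrary graphs at every budget.* Suppose all entry nodes have positive loss. In Section II we show that above a threshold budget, every acyclic attack graph is exactly equivalent to one node followed by the target. Our main result, Proposition 1 in Section III, gives a single reduced graph that is exact above this threshold and accurate within a factor $e^\epsilon$ below it. Its size is bounded in terms of $\epsilon$ and two logarithmic parameters of the input. Without the assumption on entry losses, the factor $e^\epsilon$ holds up to any prescribed budget, with a size that depends on that budget.

Piecewise linear approximation of the loss curve would give a graph with order $\epsilon^{-1/2}$ nodes. We obtain order $\epsilon^{-1/4}$ by storing the curve in the edges of a graph that is not series-parallel.

*2) Identifying the limits of reduction.* Proposition 2 gives lower bounds against all reduced graphs, with any topology and any real attributes. When the other parameters are fixed and above small constants, the worst-case number of nodes is $\Theta(\epsilon^{-1/4})$. The worst-case number of edges is $\Theta(\epsilon^{-1/2}/\log(1/\epsilon))$.

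*3) Assessing design interventions.* In Section IV we show that a subsystem leading to the target can be reduced once and then reused under interventions outside it.

### B. Related work

The closest results are the reductions of [1] and their homogeneous predecessors in [2]. Tan, Chin, and Ling [4] solve a game on series-parallel attack graphs with an adaptive attacker, a different model from the one here. Mimicking networks [5] preserve terminal cut values, whereas we must preserve a whole trade-off curve.

We use several earlier ideas. The link between path interdiction and parametric minimum cost flow is due to Fulkerson and Harding [6]. Filling a subnetwork and then draining it is Zadeh's device [7], in the form given by Disser and Skutella [8]. Our table construction lets many such gadgets share one set of arcs. Approximation of convex curves by $O(\epsilon^{-1/2})$ segments is classical [9], as is the matching metric entropy [10]. Our lower bound is a counting argument in the manner of Shannon [11], and our edge bound shares repeated patterns as Lupanov did [12].

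Square-root savings are also known for linear descriptions of cyclic polygons [13], and for descriptions of arbitrary polygons by two linear programs [14]. Those descriptions may use arbitrary real coefficients. The edges of an attack graph carry no parameters, so they do not give reduced attack graphs.

## II. The Security Game Framework

### A. The attack graph

We use the model of [1]. An attack graph is a directed acyclic graph $\mathcal G=(\mathcal V,\mathcal E)$ with a target $v_g$. The entry nodes $\mathcal V_s$ are the nodes without predecessors. The target is not an entry node, and every node lies on a path from an entry node to the target.

Node $v_i$ has a stand-alone loss $L_i\ge0$ and a default probability of compromise $p_i^0\in(0,1]$, with $L_g>0$. Each $v_i\ne v_g$ has a sensitivity $\kappa_i>0$. We allow sensitivities below one, which already arise in the input reduction of [1].

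### B. The security game

The defender invests $x_i\ge0$ in $v_i$, with nothing on the target. The attacker then chooses a path $P$ from an entry node to the target. The resulting loss and its optimal value are

$$
\mathbf L(\mathbf x)=\max_P\sum_{v_i\in P}L_i\prod_{v_j\in P_{\le i}}p_j^0e^{-\kappa_jx_j},
\qquad
\mathbf L^*(B)=\min_{\sum_i x_i\le B}\mathbf L(\mathbf x),
$$

where $P_{\le i}$ is the part of $P$ up to and including $v_i$.

The *budget function* $\beta(\lambda)$ is the least budget that lowers the loss to at most $\mathbf L^*(0)e^{-\lambda}$. By backward induction along the graph, it is the value of the convex program

$$
\begin{aligned}
\min_{\mathbf x\ge0,\ \mathbf u}\ \ &\textstyle\sum_i x_i\\
\text{s.t.}\ \ &u_i+\kappa_ix_i\ge\ln p_i^0+\ln(L_i+e^{u_j}),&&(v_i,v_j)\in\mathcal E,\\
&u_i\le\ln\mathbf L^*(0)-\lambda,&&v_i\in\mathcal V_s,\\
&u_g=\ln(p_g^0L_g).
\end{aligned}\tag{1}
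$$

Let $\kappa_{\max}$ be the largest sensitivity, and define

$$
\kappa_{par}=\sum_{v_i\in\mathcal V_s}\frac1{\kappa_i},\qquad
R=\kappa_{\max}\kappa_{par},\qquad
J=1+\lceil\log_2R\rceil,\qquad
\Delta_0=\ln\frac{\mathbf L^*(0)}{\min_{v_i\in\mathcal V_s}p_i^0L_i}.
$$

We set $\Delta_0=\infty$ if some entry node has zero loss.

**Lemma 1 (Sufficient budget).** *The function $\beta$ is convex and vanishes for $\lambda\le0$. On $[0,\infty)$ its slopes lie in $[1/\kappa_{\max},\kappa_{par}]$, and $\mathbf L^*(B)=\mathbf L^*(0)e^{-\beta^{-1}(B)}$. If $\Delta_0<\infty$, then*

$$
\beta(\lambda)=\beta(\Delta_0)+\kappa_{par}(\lambda-\Delta_0)\qquad\text{for }\lambda\ge\Delta_0 .
$$

Intuitively, once every entry node must be protected on account of its own loss, further money is best spent on the perimeter. For $B\ge\beta(\Delta_0)$, the graph therefore behaves like one node of sensitivity $1/\kappa_{par}$. The difficulty lies below this threshold.

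## III. Attack Graph Reductions

**Definition 1 (Equivalent graphs).** Two attack graphs are *$\epsilon$-equivalent* if $|\ln\mathbf L_1^*(B)-\ln\mathbf L_2^*(B)|\le\epsilon$ for all $B\ge0$.

The case $\epsilon=0$ is the equivalence of [1], imposed at all budgets simultaneously. We build the reduced graph from a flow network, through a sequence of subroutines. Proofs are in the appendices, and all implied constants are absolute.

### A. Series and parallel compositions

A *network* is an acyclic directed multigraph with source $s$ and sink $t$, in which every vertex lies on an $s$–$t$ path and the maximum flow is finite. Each arc is either a *wire*, with infinite capacity and zero length, or *priced*, with finite positive capacity and nonnegative length. The length is the cost per unit of flow.

A *staircase* is a finite sum of point masses $\mu=\sum_jm_j\delta_{t_j}$, with weights $m_j>0$ and positions $0\le t_1<t_2<\cdots$. Let $m$ be its total weight. Its *height function* $q_\mu$ is the nondecreasing function on $[0,m)$ that equals $t_j$ on an interval of length $m_j$. Put

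$$
C_\mu(F)=\int_0^Fq_\mu,\qquad
\phi_\mu(\lambda)=\max_{0\le F\le m}\{\lambda F-C_\mu(F)\}=\sum_jm_j(\lambda-t_j)_+ .
$$

A network *realizes* $\mu$ if its maximum flow is $m$ and the least cost of a flow of value $F$ is $C_\mu(F)$. Every network realizes one staircase, since this cost is convex, nondecreasing, and piecewise linear. The following rules are immediate.

- An arc of capacity $c$ and length $\ell$ realizes $c\delta_\ell$.
- Parallel composition adds staircases.
- Series composition adds height functions on their common domain.
- Scaling all capacities scales the weights, and scaling all lengths scales the positions.

We use two measures of a network: $\mathrm{size}_1$ counts vertices and priced arcs, and $\mathrm{size}_2$ counts all arcs. Both are subadditive under composition.

**Lemma 2 (From networks to attack graphs).** *Let a network realize $\mu$, and let $A>0$. There is an attack graph with one entry node, any prescribed target attributes, $\mathrm{size}_1+1$ nodes, and at most $2\,\mathrm{size}_2+1$ edges, in which the least budget giving loss at most $Ae^{-\lambda}$ is $\phi_\mu(\lambda)$.*

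It therefore suffices to find a small network with a prescribed staircase.

### B. Table reductions

Series and parallel compositions of priced arcs give at most one step per arc. The next construction gives up to $2kw$ steps from $O(k+w)$ priced arcs.

**Lemma 3 (Table reduction).** *Let $S_1,\dots,S_k$ be nonempty subsets of $\{0,\dots,w-1\}$. Let $0\le a_1\le b_1\le a_2\le\dots\le b_k$, with $2j\le b_i-a_i$ for all $j\in S_i$. Then*

$$
\sum_{i=1}^k\sum_{j\in S_i}\big(\delta_{a_i+j}+\delta_{b_i-j}\big)
$$

*is realized by a network with $\mathrm{size}_1=O(k+w)$, and by one with $\mathrm{size}_2=O(k+w2^w)$.*

Intuitively, there are $k$ rows and $w$ shared columns, and wires record which columns belong to each row. As the flow grows, a row fills its columns and then drains them, which frees them for the next row. Draining mirrors filling, so a table only produces staircases that are symmetric within each block. We next remove this restriction.

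### C. Staircase reductions

Let $h_1(n)=\sqrt n$ and $h_2(n)=n/\ln(e+n)$. Both functions are increasing and satisfy

$$
h_i(n/64)\le h_i(n)/8,\qquad h_i(an)\le a\,h_i(n)\quad(a\ge1).\tag{2}
$$

For $h_2$, the first inequality follows from $(1+\ln64)/64<1/8$.

**Lemma 4 (Exact reduction).** *Let $n\ge1$ and $i\in\{1,2\}$. Every staircase with integer weights totalling at most $n$, and integer positions in $[0,n]$, is realized by a network with $\mathrm{size}_i=O(h_i(n))$.*

If the staircase has many steps, it contains many symmetric pairs, and a table removes them. If it has few, its weights and gaps split into high and low digits, giving four much smaller staircases.

**Lemma 5 (Approximate reduction).** *Let $\mu$ have total weight $m$ and positions in an interval $I$ of length $d$. Let $\tau>0$ and $i\in\{1,2\}$. There is a network with*

$$
\mathrm{size}_i=O\big(1+h_i(\sqrt{md/\tau})\big)
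$$

*whose staircase $\nu$ satisfies $\phi_\mu-\tau\le\phi_\nu\le\phi_\mu$, with $\phi_\nu=\phi_\mu$ outside the interior of $I$.*

### D. Reduction algorithm

**Algorithm 1** (Reduction of $\mathcal G$ to $\mathcal G_r$).

*Input:* $\mathcal G$, an accuracy $\epsilon>0$, a range $\Delta>0$, and a variant $i\in\{1,2\}$.

1. ***Sampling step.*** Set $K=\lceil2\Delta/\epsilon\rceil$ and $\lambda_k=k\Delta/K$. For $k=1,\dots,K$, solve (1) at $\lambda_k$ and obtain a subgradient $g_k$ of $\beta$ from its Lagrange multipliers. Set $g_0=1/\kappa_{\max}$. If $\Delta\ge\Delta_0$, take $g_K=\kappa_{par}$.
2. Let $\psi$ be the maximum of zero and the lines $\beta(\lambda_k)+g_k(\lambda-\lambda_k)$, $0\le k\le K$. Write $\psi=\phi_\mu$.
3. ***Splitting step.*** Cut the domain of $q_\mu$ at $g_0,2g_0,4g_0,\dots$. This gives $\mu=\mu_0+\mu_1+\cdots$, with weights $m_0,m_1,\dots$.
4. ***Compression step.*** Apply Lemma 5 to each $\mu_r$, with $\tau=\epsilon m_r/2$.
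5. Join the networks in parallel. Apply Lemma 2 with $A=\mathbf L^*(0)$ and the original target, and return the result.

**Proposition 1.** *Let $\mathcal G$ be any attack graph, let $\epsilon,\Delta>0$, and put $Q=\Delta/\epsilon$. The output of Algorithm 1 satisfies*

$$
\mathbf L_r^*(B)\le\mathbf L^*(B)\le e^\epsilon\,\mathbf L_r^*(B)\qquad\text{for }0\le B\le\beta(\Delta),\tag{3}
$$

*and the two losses agree at $B=0$ and $B=\beta(\Delta)$.*

*If all entry nodes have positive loss and $\Delta\ge\Delta_0$, then $\mathbf L_r^*(B)=\mathbf L^*(B)$ for all $B\ge\beta(\Delta)$. In that case $\mathcal G_r$ is $\epsilon$-equivalent to $\mathcal G$.*

*Variant 1 returns a graph with*

$$
O\big(J+J^{3/4}Q^{1/4}\big)\ \text{nodes},
$$

*and variant 2 returns a graph with*

$$
O\Big(J+\frac{\sqrt{JQ}}{\ln(2+Q/J)}\Big)\ \text{edges}.
$$

We work with real arithmetic and exact solutions of (1). Apart from reading $\mathcal G$ and solving $K$ such programs, the algorithm takes a number of operations polynomial in $K$ and $J$.

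Investments on $\mathcal G$ are recovered from the stored solutions of (1). For $B\le\beta(\Delta)$, the solution at the largest $\lambda_k$ with $\beta(\lambda_k)\le B$ has loss at most $e^{\epsilon/2}\mathbf L^*(B)$. If $\Delta\ge\Delta_0$ and $B>\beta(\Delta)$, it is optimal to take the last solution and divide the surplus among the entry nodes in proportion to $1/\kappa_j$.

**Remark 1.** Unlike the rules of [1], Algorithm 1 solves the game while reducing it. It serves repeated use and does not accelerate a single solution. The constants in Lemma 4 are also very large. Stopping the proof of Lemma 5 after its averaging step gives a simpler parallel reduced form, with $O(J+\sqrt{JQ})$ nodes and small constants.

### E. Limits of reduction

**Proposition 2.** *For $R\ge4$ and $\Delta\ge2$, let $\mathcal C(R,\Delta)$ be the class of series-parallel attack graphs with one entry node, sensitivities in $[1,R]$, and $\Delta_0\le\Delta$. Put $J=1+\lceil\log_2R\rceil$.*

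*(a) Suppose $0<\epsilon\le1$ and $Q=\Delta/\epsilon\ge1000J$. For some graph in $\mathcal C(R,\Delta)$, every $\epsilon$-equivalent attack graph has $\Omega((JQ)^{1/4})$ nodes. For some graph in the class, every $\epsilon$-equivalent attack graph has $\Omega(\sqrt{JQ}/\ln Q)$ edges.*

*(b) For every $n$, there is a graph in $\mathcal C(4,2)$ with $O(n)$ nodes such that every $0$-equivalent attack graph has $\Omega(n)$ nodes.*

In the range of part (a), our node bound is within a factor $O(\sqrt J)$ of optimal. Our edge bound is within a constant factor whenever $J\le\sqrt Q$. Part (b) shows that the error in (3) cannot be dropped.

## IV. Network Design Interventions

A subsystem receives only the share of the budget that the rest of the system leaves to it, and an intervention can change this share. Its reduced form must therefore be accurate at all budgets.

Call a subgraph $\mathcal G$ of an attack graph $\mathcal K$ a *downstream subsystem* if it is an attack graph with the same target and the following hold:

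- No edge leaves $\mathcal G$, and $\mathcal G$ contains all edges of $\mathcal K$ between its nodes.
- Any outside node with an edge into $\mathcal G\setminus\{v_g\}$ has edges to all entry nodes of $\mathcal G$, and to no other node of $\mathcal G\setminus\{v_g\}$.

To replace $\mathcal G$ by $\mathcal G_r$, we redirect those edges to the entry node of $\mathcal G_r$.

**Corollary 1.** *Let $\mathcal G$ have positive entry losses, and compute $\mathcal G_r$ with $\Delta=\Delta_0$. In every $\mathcal K$ that has $\mathcal G$ as a downstream subsystem, replacing $\mathcal G$ by $\mathcal G_r$ gives an $\epsilon$-equivalent graph.*

**In summary,** the series, parallel, hybrid, and input interventions of [1] can all be assessed with the same $\mathcal G_r$, provided that they leave $\mathcal G$ intact as a downstream subsystem.

## V. Conclusion and Future Work

We gave a reduction for arbitrary acyclic attack graphs. With positive entry losses, it is exact at large budgets and accurate within a factor $e^\epsilon$ at all others. Its size has the optimal dependence on $\epsilon$. Two questions remain open. The first is the gap of $\sqrt J$ between our node bounds. The second is whether a subsystem with internal losses in the middle of a graph has a comparably small reduced form.

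## Appendix I. Proof of Lemma 1

Convexity follows from (1), where $\lambda$ enters only the right-hand side. A budget $B$ lowers each term of the loss by a factor of at most $e^{\kappa_{\max}B}$. Every path contains exactly one entry node, at its start, so adding $\lambda/\kappa_i$ to each entry node multiplies the loss by exactly $e^{-\lambda}$. Hence

$$
\lambda/\kappa_{\max}\le\beta(\lambda)\le\kappa_{par}\lambda\qquad(\lambda\ge0).
$$

With convexity, this gives the slope bounds. Thus $\beta$ is an increasing bijection of $[0,\infty)$, and the formula for $\mathbf L^*$ follows.

Let $\lambda\ge\Delta_0$, and let $\mathbf x$ be feasible for $\lambda$. Each entry node satisfies $p_i^0L_ie^{-\kappa_ix_i}\le\mathbf L^*(0)e^{-\lambda}$, so $\kappa_ix_i\ge\lambda-\Delta_0$. We may therefore remove $(\lambda-\Delta_0)/\kappa_i$ from each entry node, and the result is feasible for $\Delta_0$. Conversely, adding these amounts to a profile feasible for $\Delta_0$ makes it feasible for $\lambda$. ∎

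## Appendix II. Proofs for the Reduction

### A. Proof of Lemma 2

Let $m$ be the maximum flow. Make each vertex a node with $p^0=1$, $L=0$, and $\kappa=1/m$. Subdivide each priced arc, of capacity $c$ and length $\ell$, by a node with $p^0=e^{-\ell}$, $L=0$, and $\kappa=1/c$. Wires become edges.

Add the edge $(t,v_g)$, and reset the attributes of $t$ so that $p_t^0(L_t+p_g^0L_g)=A$. This is possible with $p_t^0=1$ if $A\ge p_g^0L_g$, and with $L_t=0$ otherwise.

Put $\xi_v=\kappa_vx_v$. A path $P$ of length $\ell(P)$ has loss $A\exp(-\ell(P)-\sum_{v\in P}\xi_v)$. The required budget is therefore

$$
\min\Big\{\sum_v\xi_v/\kappa_v:\ \xi\ge0,\ \ \sum_{v\in P}\xi_v\ge\lambda-\ell(P)\ \text{ for all }P\Big\}.
$$

As in [6], the dual maximizes $\sum_Pf_P(\lambda-\ell(P))$ over path flows with node capacities $1/\kappa_v$. The vertex capacities $m$ are redundant in an acyclic network with maximum flow $m$. So the dual value is $\phi_\mu(\lambda)$. ∎

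### B. Proof of Lemma 3

*The network.* Take vertices $s,t,z$, row vertices $u_1,\dots,u_k$, and column vertices $y_j$ for $j\in\bigcup_iS_i$. Add:

- a wire $u_i\to y_j$ whenever $j\in S_i$;
- for each column, an arc $y_j\to z$ of capacity $1$ and length $j$;
- for each row, four arcs of capacity $|S_i|$: the *filling arcs* $s\to u_i$ and $z\to t$, of length $a_i/2$, and the *draining arcs* $s\to z$ and $u_i\to t$, of length $b_i/2$.

The network is acyclic and has $\mathrm{size}_1=O(k+w)$.

*The flows.* Process the rows in order. When row $i$ begins, the four arcs of each earlier row are saturated and all other arcs are empty.

First, for $j\in S_i$ in increasing order, send one unit along $s,u_i,y_j,z,t$, using the filling arcs of row $i$. Then, for $j\in S_i$ in decreasing order, add one unit to both draining arcs of row $i$ and remove the unit on $u_i\to y_j\to z$.

Each step raises the flow value by one, and the stated condition holds again for row $i+1$. At the end all arcs leaving $s$ are saturated, so the flow is maximum.

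*Optimality.* Given a potential $\pi$, the *tension* of an arc $(v,v')$ is $\pi(v')-\pi(v)$. With $\lambda=\pi(t)-\pi(s)$, any flow $f$ of value $F$ satisfies

$$
\lambda F-\mathrm{cost}(f)=\sum_e(\text{tension}_e-\text{length}_e)f_e .
$$

So $f$ maximizes the left side if arcs with tension above their length are saturated and arcs with tension below their length are empty. If one potential certifies the flows both before and after a step, the minimum cost has slope $\lambda$ throughout that step.

For step $j$ of row $i$, give potential $-j$ to $u_i$ and to all $y_{j'}$ with $j'\in S_i$. Give potential $0$ to all other internal vertices, and set

$$
(-\pi(s),\pi(t))=
\begin{cases}
(a_i/2+j,\ a_i/2)&\text{while filling},\\
(b_i/2,\ b_i/2-j)&\text{while draining}.
\end{cases}
$$

Both entries lie in $[a_i/2,b_i/2]$. We check each kind of arc.

- The four arcs of another row have tension $-\pi(s)$ or $\pi(t)$. This is at least their length for earlier rows, whose arcs are saturated. It is at most their length for later rows, whose arcs are empty.
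- Wires from $u_i$ have tension zero. All other wires have nonpositive tension and are empty.
- Column $j'\in S_i$ has tension $j$. It is saturated if $j'<j$ and empty if $j'>j$. All other columns have tension zero and are empty.
- While filling, the filling arcs of row $i$ have tension equal to their length. Its draining arcs are empty and have tension $a_i/2+j\le b_i/2$.
- While draining, the draining arcs of row $i$ have tension equal to their length. Its filling arcs are saturated and have tension $b_i/2-j\ge a_i/2$.

The slopes are thus $a_i+j$ while filling and $b_i-j$ while draining, as claimed.

*The edge bound.* Introduce one vertex for each distinct set among the $S_i$. Wire it to the columns in that set, and replace the wires of each row by one wire to the vertex of its set. Each row reaches the same columns, so the costs are unchanged. There are now $O(k+w2^w)$ arcs. ∎

### C. Proof of Lemma 4

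Write $h=h_i$, and let $S(n)$ be the worst-case size required. Take $w=\lceil\sqrt n\rceil$ if $i=1$, and $w=\lfloor\frac12\log_2n\rfloor$ if $i=2$. Put $\theta=64^{-2}$. Fix a constant $n_0\ge64$ such that $4/\theta\le w\le n$ for all $n\ge n_0$. For $n<n_0$, use one parallel arc per position. Now let $n\ge n_0$.

*Removing symmetric pairs.* Split the integers in $[0,n]$ into $k\le2n/w$ blocks of at most $w$ consecutive integers. Suppose the staircase has $r>\theta n$ distinct positions, of which $r_l$ lie in block $l$.

The pairs of distinct positions in a block have fewer than $2w$ different sums. Choose a most frequent sum in each block that has a pair. The pairs with this sum are disjoint, and they cover at least $r_l(r_l-1)/(2w)$ positions. If the outermost pair is $a_l<b_l$, all of them have the form $\{a_l+j,b_l-j\}$ with $0\le j<w$ and $2j<b_l-a_l$.

By Lemma 3, one network of size $O(h(n))$ realizes a unit of weight at every covered position. Since $r/k\ge\theta w/2\ge2$, the Cauchy–Schwarz inequality bounds this weight from below by

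$$
\frac{r^2/k-r}{2w}\ge\frac{r^2}{4kw}\ge\frac{\theta^2n}{8}.
$$

Subtract it and repeat. After at most $8/\theta^2$ rounds, at most $\theta n$ positions remain. The tables used have total size $O(h(n))$, and we join them in parallel with the network for the remainder.

*Splitting the remainder.* Divide each remaining weight by $64$ with remainder. This writes the staircase as $64\mu'+\mu''$. Both $\mu'$ and $\mu''$ have total weight at most $n/64$, since $63\theta n\le n/64$.

In each nonzero part, divide the gaps between consecutive positions by $64$ with remainder, counting the first gap from zero. This writes its height function as $64q'+q''$. Here $q'$ and $q''$ are nondecreasing and integer-valued, and both are at most $n/64$ by the same estimate.

Scaling, series composition, and parallel composition now build the remainder from at most four instances with parameter $n/64$. Hence $S(n)\le4S(n/64)+O(h(n))$. By (2), $4h(n/64)\le h(n)/2$, so induction gives $S(n)=O(h(n))$. ∎

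### D. Proof of Lemma 5

Say that $\nu$ *approximates $\mu$ within $\tau$* if it has the same total weight $m$ and

$$
C_\mu\le C_\nu\le C_\mu+\tau,\qquad C_\nu(m)=C_\mu(m).
$$

Such errors add under successive approximation, and under series composition of staircases of equal weight. They also add under parallel composition, where the cost is the minimum of $C_1(F_1)+C_2(F_2)$ over $F_1+F_2=F$.

This property implies the lemma. It gives $\phi_\mu-\tau\le\phi_\nu\le\phi_\mu$ directly. For $\lambda\le\min I$ we have $0\le\phi_\nu(\lambda)\le\phi_\mu(\lambda)=0$. For $\lambda\ge\max I$ we have $\phi_\mu(\lambda)=\lambda m-C_\nu(m)\le\phi_\nu(\lambda)$.

One arc in series shifts all positions, so assume $I=[0,d]$. Put $n=\sqrt{md/\tau}$. If $n\le1$, use one arc of capacity $m$ and length $C_\mu(m)/m$. Its cost is the chord of $C_\mu$, and its error is at most $md\le\tau$. Now let $n>1$.

*Averaging.* Put $k=\lceil2n\rceil$. Cut $[0,m)$ at the multiples of $m/k$, and where $q_\mu$ first reaches each of $d/k,\dots,(k-1)d/k$. This gives at most $2k$ intervals of length at most $m/k$, on each of which $q_\mu$ varies by at most $d/k$.

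Replace $q_\mu$ by its average on each interval. The new cost interpolates $C_\mu$ linearly, so the error is at most $md/k^2\le\tau/4$.

*Rounding.* Put $D=2^{14}$ and $M=2kD$. Round each of the at most $2k$ weights down to a multiple of $m/M$. The discarded weights form a staircase of total weight at most $m/D$, with positions in $[0,d]$.

In the rounded staircase, round each gap down to a multiple of $d/M$, again counting the first gap from zero. The discarded gaps form the height function of a staircase of total weight at most $m$, with positions in $[0,d/D]$.

After scaling, the twice-rounded staircase satisfies Lemma 4 with parameter $M$. It is realized exactly with size $O(h_i(M))=O(h_i(n))$.

*Recursion.* Approximate each nonempty discarded staircase recursively within $\tau/4$. Join the discarded gaps in series with the twice-rounded part, and join the discarded weights in parallel with the result. The total error is at most $3\tau/4$.

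Each recursive call has parameter at most $\sqrt{4md/(D\tau)}=n/64$. The size therefore satisfies $T(n)\le2T(n/64)+O(h_i(n))$ for $n>1$, and $T(n)=O(1)$ for $n\le1$. By (2), $T(n)=O(1+h_i(n))$. ∎

### E. Proof of Proposition 1

*Sampling.* By Lemma 1, every $g_k$ is a subgradient of $\beta$ at $\lambda_k$. Hence $\psi\le\beta$, with equality at each $\lambda_k$. The grid spacing is at most $\epsilon/2$, so monotonicity gives

$$
\psi(\lambda)\le\beta(\lambda)\le\psi(\lambda+\epsilon/2)\qquad(0\le\lambda\le\Delta).\tag{4}
$$

The function $\psi$ vanishes for $\lambda\le0$ and equals its last line for $\lambda\ge\Delta$. So $\mu$ has positions in $[0,\Delta]$ and total weight $g_K\le Rg_0$. Its weight at zero is at least $g_0$.

*Splitting.* There are at most $J$ parts, and $\mu_0=g_0\delta_0$. For $r\ge1$ we have $m_r\le m_0+\dots+m_{r-1}$. Let $I_r$ be the smallest interval containing the positions of $\mu_r$, and let $d_r$ be its length. These intervals are in increasing order with disjoint interiors, so $\sum_rd_r\le\Delta$.

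*Accuracy.* Let $\nu_r$ be the staircases from Lemma 5, and put $\phi=\sum_r\phi_{\nu_r}$. Then $\phi\le\psi$, with equality outside the interiors of the $I_r$.

If $\lambda$ is interior to $I_r$, then $r\ge1$ and $\psi(\lambda)-\phi(\lambda)\le\epsilon m_r/2$. On $[\lambda,\infty)$, the earlier parts contribute slope $m_0+\dots+m_{r-1}\ge m_r$ to $\phi$. Thus $\psi(\lambda)\le\phi(\lambda+\epsilon/2)$ for every $\lambda$. Combining this with (4),

$$
\phi(\lambda)\le\beta(\lambda)\le\phi(\lambda+\epsilon)\qquad(0\le\lambda\le\Delta).
$$

We have $\phi(0)=0$, and the part $\mu_0$ makes $\phi$ strictly increasing on $[0,\infty)$. Lemma 2 gives $\mathbf L_r^*(B)=\mathbf L^*(0)e^{-\phi^{-1}(B)}$. Inverting the last display proves (3).

Also, $\phi=\psi$ on $[\Delta,\infty)$, so $\phi(\Delta)=\beta(\Delta)$. If $\Delta\ge\Delta_0$, then $\psi=\beta$ on this half-line by Lemma 1 and the choice of $g_K$. This proves the claims of equality.

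*Size.* Put $n_r=\sqrt{2d_r/\epsilon}$ and $\bar n=\sqrt{Q/J}$. Then $\sum_rn_r\le\sqrt2\,J\bar n$ by Cauchy–Schwarz. By (2), $h_i(n_r)\le(1+n_r/\bar n)h_i(\bar n)$. The total size is therefore $O(J+Jh_i(\bar n))$, and Lemma 2 gives both stated bounds. ∎

### F. Proof of Corollary 1

Fix the investments outside $\mathcal G$ and the amount $B'$ spent inside it. Let $Z$ be the worst-case loss of $\mathcal G$ on its own. The loss of $\mathcal K$ is a maximum of expressions $a+bZ$, where $a,b\ge0$ depend only on the outside nodes and the target.

It is thus optimal to make $Z=\mathbf L^*(B')$. The replacement multiplies this value by a factor in $[e^{-\epsilon},1]$, and hence does the same to the loss of $\mathcal K$. Minimizing over $B'$ and the outside investments completes the proof. ∎

## Appendix III. Proof of Proposition 2

### A. A family of separated graphs

Put $W=\Delta/2$, $\rho=R/2$, and $\gamma=(\ln\rho)/W$. Consider the concave function

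$$
f(B)=\gamma^{-1}\ln(1+\gamma RB).
$$

As $f$ rises from $0$ to $W$, its slope falls from $R$ to $2$.

Fix an integer $n$ with $z=(\ln\rho)/(2n)\le1$. Define $B_k$ by $f(B_k)=kW/(2n)$ for $0\le k\le2n$. Then $B_{2n}\le\Delta/4$, and the numbers $1+\gamma RB_k$ form a geometric progression with ratio $e^z$. At $B_{2j-1}$, the function $f$ therefore exceeds its chord over $[B_{2j-2},B_{2j}]$ by

$$
\zeta=\frac W{2n}\tanh\frac z2\ \ge\ \frac{W\ln\rho}{12n^2}.
$$

For $\sigma\in[0,1]^n$, let $f_\sigma$ be linear between consecutive $B_k$, equal to $f$ at even indices, and equal to $f(B_{2j-1})-\sigma_j\zeta$ at $B_{2j-1}$. Extend it with slope $2$ beyond $B_{2n}$. On each double interval it is a convex combination of two interpolants of $f$. Hence it is concave, with slopes in $[2,R]$.

The inverse of $f_\sigma$ has slopes $F_1\le\dots\le F_{2n+1}=1/2$, starting at points $0=t_1<\dots<t_{2n+1}$. It equals $\phi_\mu$ on $[0,\infty)$, where

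$$
C_\mu(F)=\sum_{j=1}^{2n}(t_{j+1}-t_j)(F-F_j)_+\qquad(0\le F\le1/2).
$$

Realize term $j$ by two parallel arcs: one of capacity $F_j$ and length zero, and one of capacity $1/2$ and length $t_{j+1}-t_j$. Join these pairs in series with an arc of capacity $1/2$ and length zero. Lemma 2, with $A=1$, gives a graph with sensitivities in $[2,R]$ and optimal loss $Y(B)=e^{-f_\sigma(B)}$.

Prefix an entry node with $p^0=1$, $L=e^{-W}$, and $\kappa=1$, and call the result $\mathcal G_\sigma$. It has $O(n)$ nodes and $\Delta_0=\ln(1+e^W)\le\Delta$, so it belongs to $\mathcal C(R,\Delta)$.

For $B\le B_{2n}$ we have $Y(B)\ge e^{-W}$. Spending $x$ on the new node then gives loss at least

$$
e^{-x}\big(e^{-W}+Y(B-x)\big)\ge e^{-x}e^{-W}+e^xY(B)\ge e^{-W}+Y(B).
$$

So $\mathbf L_\sigma^*(B)=e^{-W}+Y(B)$ on this range. The derivative of $\ln(e^{-W}+Y)$ with respect to $\ln Y$ is at least $1/2$ there. Consequently,

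$$
\max_{B\le B_{2n}}\big|\ln\mathbf L_\sigma^*(B)-\ln\mathbf L_{\sigma'}^*(B)\big|\ \ge\ \frac{W\ln\rho}{24n^2}\,\|\sigma-\sigma'\|_\infty .\tag{5}
$$

### B. Counting reduced graphs

Assume $\epsilon\le1$ and $Q\ge J$. Consider attack graphs with a fixed topology on at most $N$ nodes, each $\epsilon$-equivalent to some $\mathcal G_\sigma$. We sort them into $(NQ)^{O(N)}$ classes with the following property.

*Claim. If $\mathcal H$ and $\mathcal H'$ are in the same class, and are $\epsilon$-equivalent to $\mathcal G_\sigma$ and $\mathcal G_{\sigma'}$ respectively, then the left side of (5) is less than $4\epsilon$.*

*Normalization.* In $\mathcal H$, let $e^{-d_v}$ be the largest undefended probability of compromising $v$ along a path from an entry node. For an edge $(u,v)$, put

$$
\theta_{uv}=d_u-\min_{(u',v)\in\mathcal E}d_{u'}\ \ge0 .
$$

Since $L_ve^{-d_v}\le\mathbf L_{\mathcal H}^*(0)\le2e<6$, we may write $L_ve^{-d_v}=6e^{-\omega_v}$ with $\omega_v\in[0,\infty]$. Put $c_v=1/\kappa_v$ and $\xi_v=\kappa_vx_v$. The term of $v$ in the loss of a path is

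$$
6\exp\Big(-\omega_v-\sum\theta-\sum\xi\Big),\tag{6}
$$

where the sums run over the edges and nodes of the path up to $v$.

*Classes.* Set

$$
\eta=\frac\epsilon{10N},\qquad
\Lambda=\Delta+\ln\frac{6N}\epsilon,\qquad
a=\frac\epsilon{10\Delta},\qquad
c_-=\frac\eta{R\Lambda},\qquad
c_+=\frac\Delta\eta .
$$

Let $\bar c_v$ be $c_v$ clipped to $[c_-,c_+]$. The class of $\mathcal H$ is the list of all integers

$$
\lfloor\min(\omega_v,\Lambda)/\eta\rfloor,\qquad
\lfloor(\ln\bar c_v)/a\rfloor,\qquad
\lfloor\min(\theta_{uv},\Lambda)/\eta\rfloor .
$$

Each node entry takes $(NQ)^{O(1)}$ values. The edge entries are determined by the signs of the affine functions $d_u-d_{u'}-k\eta$, for integers $0\le k\le\Lambda/\eta$. There are $M=(NQ)^{O(1)}$ such functions of at most $N$ variables. By the standard bound on the faces of a hyperplane arrangement, they have at most $(2M+1)^N$ sign patterns. This gives $(NQ)^{O(N)}$ classes.

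*Proof of the claim.* Let $\xi$ be optimal for $\mathcal H$ at a budget $B\le B_{2n}$. We define a profile $\xi'$ for $\mathcal H'$.

- If $c'_v\ge c_+$, put $\xi'_v=0$. In this case $c_v\ge c_+/2$, so $\xi_v\le B/c_v\le\eta$.
- Otherwise put $\xi'_v=\min(\xi_v,\Lambda)$. In this case $c'_v\le e^a(c_v+c_-)$.

The cost of $\xi'$ is at most $B'=e^a(B+\epsilon/(10R))$.

Let $X$ be the sum $\omega_v+\sum\theta+\sum\xi$ in (6) for $\mathcal H$. The corresponding sum for $\mathcal H'$ is at least $\min(X,\Lambda)-2N\eta$, since it has at most $2N$ summands and each truncated summand drops by at most $\eta$. Moreover, $6Ne^{-\Lambda}=\epsilon e^{-\Delta}\le\epsilon\mathbf L_\sigma^*(B)$. Summing along each path,

$$
\mathbf L_{\mathcal H'}^*(B')\le e^{\epsilon/5}\big(\mathbf L_{\mathcal H}^*(B)+\epsilon\mathbf L_\sigma^*(B)\big)\le e^{2.2\epsilon}\,\mathbf L_\sigma^*(B).
$$

By Lemma 1, the function $\Gamma(\cdot)=\ln(\mathbf L_{\sigma'}^*(0)/\mathbf L_{\sigma'}^*(\cdot))$ is concave and $R$-Lipschitz, with $\Gamma(0)=0$. Also $\Gamma(B)\le\Delta$. Hence

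$$
\Gamma(B')\le e^a\big(\Gamma(B)+\epsilon/10\big)\le\Gamma(B)+0.4\epsilon .
$$

It follows that

$$
\mathbf L_{\sigma'}^*(B)\le e^{0.4\epsilon}\mathbf L_{\sigma'}^*(B')\le e^{1.4\epsilon}\mathbf L_{\mathcal H'}^*(B')\le e^{3.6\epsilon}\mathbf L_\sigma^*(B).
$$

Exchanging the two graphs proves the claim.

### C. Completing the proof

For (a), take $n=\lfloor\sqrt{Q\ln\rho/240}\rfloor=\Theta(\sqrt{JQ})$. The hypothesis $Q\ge1000J$ ensures $z\le1$. By (5), the $2^n$ graphs with $\sigma\in\{0,1\}^n$ are pairwise separated by at least $5\epsilon$. By the claim, their reduced graphs must differ in topology or in class.

There are $2^{O(N^2)}$ topologies with at most $N$ nodes. If every $\mathcal G_\sigma$ has a reduced graph of that size, then

$$
n=O\big(N^2+N\ln(NQ)\big).
$$

Since $Q=O(n^2)$, this forces $N=\Omega(\sqrt n)=\Omega((JQ)^{1/4})$.

A graph with at most $E$ edges has at most $E+1$ nodes, and there are $(E+1)^{O(E)}$ such topologies. The same argument gives $n=O(E\ln(EQ))$, so $E=\Omega(\sqrt{JQ}/\ln Q)$.

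For (b), fix $R=4$, $\Delta=2$, and $n$. Suppose every $\mathcal G_\sigma$ with $\sigma\in[0,1]^n$ has a $0$-equivalent graph with at most $N$ nodes. By (5), for small $\epsilon$ a grid in $[0,1]^n$ supplies at least $(c_n/\epsilon)^n$ graphs that are pairwise separated by $5\epsilon$, where $c_n>0$ depends only on $n$. The count above gives

$$
(c_n/\epsilon)^n\le2^{O(N^2)}(2N/\epsilon)^{O(N)} .
$$

Taking logarithms and letting $\epsilon\to0$ yields $N=\Omega(n)$. ∎
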